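# Peak-Preserving Convex Averaging and Hilbert Coordinates for Time-Warped Random Curves

Claude

*Autonomous unpublished manuscript*

Short title. Peak-Preserving Convex Averaging.

## Abstract

Curves that run on individual time scales are registered before they are averaged, in the hope that the average will show the peaks that the curves have and no others. We show that synchronizing one curve at a time cannot guarantee this in a stable way. For every such rule that is continuous in the uniform norm, there are samples of curves with at most one interior peak each whose functional convex average has arbitrarily many peaks.

A peak-preserving convex calculus exists nevertheless. For each $\varepsilon>0$ we construct a homeomorphism from the space of all continuous real functions on an interval, taken modulo time warping with the Fréchet distance, onto a Hilbert space. For every $k$, the curves with at most $k$ monotone pieces become a coordinate subspace, and the size of the $k$th largest oscillation of any curve equals the norm of a coordinate tail up to the factor $1+\varepsilon$. For random curves with no flat stretches and integrable supremum norm, this yields a mean that never has more monotone pieces than the curves do. It retains their common, well-separated oscillations and is exact for scaled and warped copies of a template. The sample mean is uniformly consistent, and under a second moment condition its coordinates obey a central limit theorem.

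Key words: Convex calculus, curve registration, entire functions, Fréchet distance, functional data analysis, modes, persistence, shape space, warping.

## 1. Introduction

The features of a growth curve or a physiological signal that matter most are often its peaks and troughs. When subjects reach these features at different times, the cross-sectional mean may blur them, or may display more of them than any subject has. This is a principal reason for registering curves.

Liu and Müller (2004) proposed a convex calculus for such data. Each curve is synchronized by a rule applied to that curve alone, time and amplitude components are averaged separately, and the result is mapped back. Sample means then inherit the limit theory of independent sums. Their examples suggest a further benefit: their convex path from a unimodal to a bimodal curve shows at most two peaks throughout. We ask whether any convex calculus can guarantee this kind of behavior.

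Existing methods do not settle the question. Landmark registration (Kneip and Gasser 1992) preserves features but needs all curves to share them. Synchronization by local variation (Chakraborty and Panaretos 2021) is exact for amplitude variation of rank one, and is a curve-by-curve rule to which our negative result applies. The elastic mean (Srivastava et al. 2011) aligns curves jointly. Kim, Dasgupta and Srivastava (2023) document its spurious peaks under noise and remove them in a second step. Chabassier et al. (2026) prove that its population version is well defined, assuming among other things a compact family of warps and a unique mean shape.

For densities, Petersen and Müller (2016) removed nonlinear constraints by a transformation to a Hilbert space. An analogue for curves modulo warping is less evident. The problem of adding unparametrized curves goes back to Fréchet (1962), and warp-invariant norms on the usual linear space of curves do not come from inner products (Frosini and Landi 2009). The list of extreme values is also unsuitable. A small oscillation can appear anywhere along a curve, and the list then changes discontinuously.

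Our main result is that shape space, including its curves of unbounded variation, is nonetheless homeomorphic to a Hilbert space in which the number of monotone pieces behaves like the degree of a polynomial. The size of every oscillation becomes a seminorm, up to a factor as close to one as desired. Jensen's inequality then controls all oscillations of a mean at once. To our knowledge no coordinates with these properties were known.

The idea is to treat the oscillations of a curve as the zeros of a real entire function. Size determines the modulus of a zero and position along the curve determines its argument. The coordinates are renormalized Taylor coefficients.

Several ingredients have precedents. The simplified curves we use are the minimal variation approximations of Łochowski (2011). Recording where oscillations disappear is a continuous form of 10-elimination for box-ball systems (see Kirillov and Sakamoto 2009, and Armendáriz et al. 2026 for zigzag paths). Comparisons of zeros with coefficients are classical (Ostrowski 1940), as is the use of approximation errors as nonlinear coordinates, an idea of Kadets (see Bessaga and Pełczyński 1975). One uniqueness step is of the matrix scaling type (Sinkhorn 1967), and our time scale is a variant of that of Morse (1936).

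Section 2 contains the negative result. The coordinates and the convex calculus are constructed in section 3. Means of random curves and their asymptotics are the subject of section 4, followed by a discussion in section 5. Proofs are in the Appendix.

## 2. Time Synchronization and Spurious Peaks

**2.1 Shapes and Swings.** Let $C$ be the continuous real functions on $[0,1]$, let $\mathcal W\subset C$ be those that are constant on no interval, and let $\Gamma$ be the increasing homeomorphisms of $[0,1]$. The Fréchet distance is
$$d(f,g)=\inf_{\gamma\in\Gamma}\|f-g\circ\gamma\|_\infty .$$
Identifying functions at distance zero gives the space $\mathcal Q$ of *shapes*. We use one symbol for a function and its shape. The space $\mathcal Q$ is complete, because a sequence with summable successive distances can be rewarped into a uniformly convergent one.

A piecewise monotone function has $k$ *laps* if $k$ is the least number of monotone pieces into which it can be cut. Constants have none. For any $f\in C$, define its $k$th *swing* by
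$$p_k(f)=\max_{\sigma=\pm1}\ \max_{t_0\le\dots\le t_k}\ \min_{1\le i\le k}\ \sigma(-1)^{i-1}\{f(t_i)-f(t_{i-1})\}.\tag{1}$$
This is the largest size at which $f$ makes $k$ alternating moves. Swings are closely related to the persistence signatures of Bauer et al. (2017). The first swing is the range of $f$, and $p_k(f)\downarrow0$ by uniform continuity. Moreover, $p_{k+1}(f)=0$ exactly when $f$ has at most $k$ laps, and
$$|p_k(f)-p_k(g)|\le 2d(f,g).\tag{2}$$
We write $\sigma_k(f)$ for a maximizing sign in (1), and $m(f)=(\max f+\min f)/2$ for the midrange. We say that $f$ has at least $k$ *peaks* if there are $k$ nonoverlapping intervals inside each of which $f$ exceeds both of its end values.

**2.2 A Limitation of Synchronizing Maps.** Let $\mathcal W_3$ be the curves in $\mathcal W$ with at most three laps. Each has at most one peak. Consider the following assumptions.

(A1) Each $f\in\mathcal W_3$ is assigned a warp $X_f\in\Gamma$, and hence a synchronized amplitude $Y_f=f\circ X_f$.

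(A2) The map $f\mapsto Y_f$ on $\mathcal W_3$ is continuous in the uniform norm at some strictly increasing curve $f_0$.

The functional convex average of Liu and Müller (2004) is
$$\Big(\frac1n\sum_{i=1}^nY_{f_i}\Big)\circ\Big(\frac1n\sum_{i=1}^nX_{f_i}\Big)^{-1}.\tag{3}$$

**Theorem 2.1** *Under (A1) and (A2), for every $k$ there are finitely many curves in $\mathcal W_3$, not necessarily distinct, whose average (3) has at least $k$ peaks.*

The assumptions hold for area-under-the-curve synchronization with any exponent, and for synchronization by local variation. The theorem makes no claim about rules that align each curve using the whole sample.

## 3. Hilbert Coordinates and Functional Convex Sums

**3.1 Coordinates for Shapes.** We continue to treat each curve separately, but replace its synchronized amplitude by a sequence. For $\theta\in\ell^2$ let $\tau_k(\theta)=(\sum_{j\ge k}\theta_j^2)^{1/2}$.

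**Theorem 3.1** *For every $\varepsilon>0$ there is a map $\Theta=(\theta_1,\theta_2,\dots):\mathcal Q\to\ell^2$ with the following properties.*

(a) *The map $f\mapsto(m(f),\Theta(f))$ is a homeomorphism of $\mathcal Q$ onto $\mathbb R\times\ell^2$.*

(b) *$\Theta(a+Af)=A\Theta(f)$ for all real $a,A$, and $\|\Theta(f)\|=p_1(f)$.*

(c) *For all $f$ and all $k\ge1$,*
$$(1+\varepsilon)^{-1}p_k(f)\le\tau_k(\Theta(f))\le(1+\varepsilon)p_k(f).\tag{4}$$
*In particular, $f$ has at most $k$ laps if and only if $\theta_j(f)=0$ for all $j>k$.*

(d) *If $p_k(f)>(1+\varepsilon)^2p_{k+1}(f)$, then $\theta_k(f)$ is nonzero and has the sign $\sigma_k(f)$.*

The theorem is false for $\varepsilon=0$. Shapes with three laps of which the middle one is shortest have $p_2=p_3$, so (4) would force $\theta_2=0$ on all of them. An open subset of $\mathbb R^4$ would then inject continuously into $\mathbb R^3$.

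**3.2 Construction of the Coordinates.** Set $\Theta=0$ on constants. For nonconstant $f$ there are three steps, which are justified in the Appendix.

*Step 1: Erosion.* A *word* is a list of vertices $v_0,\dots,v_K$, labelled alternately high and low, in which no high vertex lies below a neighbor. It stands for the shape of its linear interpolant. Its laps have sizes $a_i=|v_i-v_{i-1}|$ and its length is $L=\sum a_i$. Its turning points have *positions* $a_1+\dots+a_j$, $1\le j<K$. Its *direction* is $+1$ if $v_0$ is low and $-1$ otherwise.

A lap of size zero can be deleted without changing the shape. An interior lap is deleted with both its vertices, which removes two turning points at the same position. An end lap is deleted with its outer vertex, which removes one turning point at position $0$ or $L$. Deleting the first lap also reverses the direction. A nonconstant shape with finitely many laps has exactly one *reduced* word, that is, one without zero laps.

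To *erode* a word, lower its high vertices and raise its low vertices at speed $1/2$, deleting zero laps as they appear. Every lap shrinks at unit speed, the midrange stays fixed, and the shape becomes constant at time $p_1$. Lemma A.1 extends erosion to all shapes. At time $r\in(0,p_1)$ it gives a shape $f^{[r]}$ with $\#\{k:p_k>r\}$ laps, whose direction we denote by $\sigma(r)$.

Thus one turning point is removed at time $p_k$ for each $k$ with $0<p_k<p_1$. Let $u_k\in[0,1]$ be its position divided by the length at that time. Among the points removed at one time, each value in $(0,1)$ occurs an even number of times. We can therefore choose signs in $\omega_k=e^{\pm i\pi u_k}$ so that each multiset $\{\omega_k:p_k=\rho\}$ is invariant under conjugation. These multisets do not depend on the choice.

*Step 2: Zeros.* Fix $M\ge100$ so large that $c=(1-5M^{-1/2})^{-1}$ satisfies $c^{5/2}\le1+\varepsilon$. For $l>0$ let
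$$\nu_l(dx)=\tfrac14\,l^{1/2}(l+|x|)^{-3/2}\,dx,\tag{5}$$
a probability measure on $\mathbb R$. Put
$$\kappa=\sum_{k\ge1}\frac{p_k^2-p_{k+1}^2}{k},\qquad P_k=\frac{p_k^2-p_{k+1}^2}{k\kappa},\qquad \lambda=\frac{Mp_1^2}{\kappa}=M\sum_kkP_k\ge M.\tag{6}$$
The $P_k$ sum to one. Write $\bar P_k=\sum_{j\ge k}P_j$, and define $x_k\in[-\infty,\infty]$ by $\nu_\lambda(x_k,\infty)=\bar P_k$. Then $x_j=x_k$ exactly when $p_j=p_k$. Also, $x_k=-\infty$ exactly when $p_k=p_1$, and $x_k=\infty$ exactly when $p_k=0$.

Let $z_k=0$ if $p_k=p_1$, and $z_k=\omega_ke^{x_k}$ if $0<p_k<p_1$. For any $r\in(0,p_1)$, set
$$F(z)=\sigma(r)\prod_{p_k>r}\frac{z-z_k}{1+|z_k|}\ \prod_{0<p_k\le r}\frac{1-z/z_k}{1+1/|z_k|}=\sum_{k\ge1}b_kz^k.\tag{7}$$
This is a real entire function that does not depend on $r$. If $f$ has exactly $K$ laps, $F$ is a polynomial of degree $K$ whose leading coefficient has the sign of the first lap.

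*Step 3: Coefficients.* Define
$$w_k(x)=\frac{b_k^2e^{2kx}}{\sum_jb_j^2e^{2jx}},\qquad N^*(x)=\sum_kkw_k(x).\tag{8}$$
Let $\lambda^*$ be the unique solution $l$ of $M\int N^*d\nu_l=l$. Finally, put
$$P_k^*=\int w_k\,d\nu_{\lambda^*},\qquad\kappa^*=\frac{Mp_1^2}{\lambda^*},\qquad\theta_k(f)=\operatorname{sgn}(b_k)\,(\kappa^*kP_k^*)^{1/2}.\tag{9}$$

**3.3 Restoring the Time Scale.** For nonconstant $f$ define
$$V_n(f;t)=\max_{0\le t_0\le\dots\le t_n\le t}\sum_{i=1}^n|f(t_i)-f(t_{i-1})|,\qquad\varphi_f(t)=\frac{\sum_{n\ge1}2^{-n}V_n(f;t)}{\sum_{n\ge1}2^{-n}V_n(f;1)}.\tag{10}$$
From now on, $X_f=\varphi_f^{-1}$ for $f\in\mathcal W$. Let $\mathcal S=\Gamma\times\mathbb R\times\ell^2$, a convex subset of the Hilbert space $\mathbb H=L^2[0,1]\times\mathbb R\times\ell^2$.

**Proposition 3.1** *The map $\Psi(f)=(X_f,m(f),\Theta(f))$ is a homeomorphism from $\mathcal W$, with the uniform norm, onto $\{(X,m,\theta)\in\mathcal S:\theta\ne0\}$. Its inverse $\psi$ extends continuously to $\mathcal S$ by $\psi(X,m,0)\equiv m$. If $g=a+Af\circ\gamma^{-1}$ with $f\in\mathcal W$, $A\neq0$ and $\gamma\in\Gamma$, then $X_g=\gamma\circ X_f$.*

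For $f_i\in\mathcal W$ and weights $\pi_i\ge0$ that sum to one, define the convex sum
$$\bigoplus_i\pi_if_i=\psi\Big(\sum_i\pi_i\Psi(f_i)\Big).\tag{11}$$
It is continuous in the weights and the curves, and its shape depends on the curves only through their shapes. It is also associative whenever the intermediate sums are nonconstant, so that pooling group means gives the overall mean.

**3.4 Examples.** A monotone curve has $\Theta(f)=(f(1)-f(0),0,0,\dots)$. For a curve with three laps, $F(z)/z$ is a quadratic. Its zeros are nonreal exactly when the middle lap is strictly shortest, and their arguments record where that lap sits. As the lap shrinks, the zeros escape to infinity and its location ceases to matter. This is how the coordinates remain continuous when a peak disappears.

Now let $f_1$ rise and fall once, and let $f_2$ rise and fall twice. By Theorem 3.1, every curve $(1-\pi)f_1\oplus\pi f_2$ with $0<\pi\le1$ has exactly two peaks. Its fourth swing lies within a factor $(1+\varepsilon)^2$ of $\pi p_4(f_2)$. The gradual emergence of a second peak, seen in the example of Liu and Müller (2004), thus holds for every such pair.

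## 4. Convex Means of Random Curves and Asymptotics

**4.1 Shape of the Convex Mean.** Throughout this section we assume:

(H1) $\tilde Y$ is a random element of $\mathcal W$ with $E\|\tilde Y\|_\infty<\infty$.

Since $\|\Psi(f)\|\le1+3\|f\|_\infty$ and expectations of warps are warps, $E\Psi(\tilde Y)$ exists and lies in $\mathcal S$. Define
$$E_\oplus\tilde Y=\psi(E\Psi(\tilde Y)).$$
If this curve is nonconstant and $E\|\tilde Y\|_\infty^2<\infty$, it is the unique minimizer over $f\in\mathcal W$ of $E\|\Psi(\tilde Y)-\Psi(f)\|^2$.

**Theorem 4.1** *Under (H1) the following hold.*

(a) *For every $k$,*
$$p_k(E_\oplus\tilde Y)\le(1+\varepsilon)^2Ep_k(\tilde Y).$$
*In particular, if $\tilde Y$ has at most $k$ laps almost surely, so has $E_\oplus\tilde Y$.*

(b) *If $p_k(\tilde Y)>(1+\varepsilon)^2p_{k+1}(\tilde Y)$ almost surely and $\sigma_k(\tilde Y)$ is nonrandom, then*
$$p_k(E_\oplus\tilde Y)\ge E\big[\{(1+\varepsilon)^{-4}p_k(\tilde Y)^2-p_{k+1}(\tilde Y)^2\}^{1/2}\big]>0.$$
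*If $\tilde Y$ almost surely has exactly $k$ laps and a fixed initial direction, the same is true of $E_\oplus\tilde Y$.*

(c) *Let $\tilde Y=a+A\,g\circ X^{-1}$, where $g\in\mathcal W$ is fixed, $X$ is a random warp, and $a$ and $A\ne0$ are integrable. Whatever the dependence among $a$, $A$ and $X$,*
$$E_\oplus\tilde Y=Ea+(EA)\,g\circ(EX)^{-1}.$$

Applied to an empirical distribution, these are finite-sample statements. The inequalities allow curves with infinitely many oscillations, such as a signal plus Brownian noise.

**4.2 Asymptotic Properties.** Let $\tilde Y_1,\tilde Y_2,\dots$ be independent copies of $\tilde Y$. Write $\bar\Psi_n$ and $\bar\Theta_n$ for the sample averages of $\Psi(\tilde Y_i)$ and $\Theta(\tilde Y_i)$, and let $\bar Y_\oplus=\psi(\bar\Psi_n)$. Some results also need:

(H2) $E\|\tilde Y\|_\infty^2<\infty$.

**Theorem 4.2** (a) *Under (H1), $\|\bar Y_\oplus-E_\oplus\tilde Y\|_\infty\to0$ almost surely.*

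(b) *The convergence holds in probability if the $\tilde Y_i$ are replaced by reconstructions $\hat Y_{ni}\in\mathcal W$, provided that the pairs $(\tilde Y_i,\hat Y_{ni})$, $i\le n$, are identically distributed and $E\|\hat Y_{n1}-\tilde Y_1\|_\infty\to0$.*

(c) *Under (H1) and (H2), $\sqrt n\{\bar\Psi_n-E\Psi(\tilde Y)\}$ converges weakly in $\mathbb H$ to a centered Gaussian element with the covariance of $\Psi(\tilde Y)$.*

The comparison (4) gives confidence bounds for all swings of the mean simultaneously.

**Corollary 4.1** *Assume (H1) and $Ep_1(\tilde Y)^2\le R^2$. For every $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $k$,*
$$\frac{\tau_k(\bar\Theta_n)-R(n\alpha)^{-1/2}}{1+\varepsilon}\le p_k(E_\oplus\tilde Y)\le(1+\varepsilon)\{\tau_k(\bar\Theta_n)+R(n\alpha)^{-1/2}\}.$$

Call a reduced word *generic* if no two laps vanish simultaneously during its erosion. For a given number of laps, the other words lie in finitely many hyperplanes.

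**Theorem 4.3** *Assume (H1) and (H2). Suppose that $\tilde Y$ has at most $K$ laps almost surely, and that $E_\oplus\tilde Y$ has a generic word $v\in\mathbb R^{K+1}$. Then, with probability tending to one, $\bar Y_\oplus$ has exactly $K$ laps. Its vector $\hat v_n$ of successive extreme values is such that $\sqrt n(\hat v_n-v)$ is asymptotically normal with mean zero.*

## 5. Discussion and Conclusions

Functional convex averaging combines two ideas: give each curve coordinates in a convex set, and take a synchronized copy of the curve as its amplitude coordinate. Theorem 2.1 shows that the second idea is incompatible with continuity and peak preservation. Theorem 3.1 shows that the first is compatible with both. Because the coordinates fill a whole Hilbert space, the benefit extends beyond means. If the observed curves have at most $K$ laps, so do all shapes fitted by linear regression or principal components in these coordinates, and $K$ need not be known.

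There are limitations. The results concern real-valued curves on an interval. The mean depends on $\varepsilon$, and it need not be smooth when the curves are. Outside the model of Theorem 4.1(c), it is a descriptive population summary and is not claimed to recover a latent template. We give no modulus of continuity for $\psi$, and hence no uniform rate for the whole mean curve. For small $\varepsilon$ the zeros in (7) span many orders of magnitude, and numerical implementation has not been studied.

## APPENDIX

**Proof of Theorem 2.1.** Let $\mathcal K$ consist of the finite sums $\text{const}+\sum c_iY_{f_i}$ with $c_i>0$ and $f_i\in\mathcal W_3$. It suffices to find a member with at least $k$ peaks. Indeed, this condition is open, so the $c_i$ can be made rational and then, by scaling, integers. Repeating each $f_i$ accordingly gives the sample, and the warp in (3) does not affect peaks.

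A function that is not piecewise monotone has at least $k$ peaks, so we may assume that all members of $\mathcal K$ are piecewise monotone. Composing every $X_f$ with one fixed warp, we may also assume $Y_{f_0}(t)=\alpha+\beta t$ with $\beta>0$.

The function $g=Y_{-f_0}$ is strictly decreasing. Suppose $g'=0$ almost everywhere. Then the piecewise monotone function $g(t)+t\in\mathcal K$ has no decreasing piece. This makes $g$ Lipschitz and hence constant, a contradiction. So $g'(t_*)=-B$ for some $t_*\in(0,1)$ and $0<B<\infty$.

Put $\eta=B/(2k)$ and $h_0(t)=g(t)+(B+\eta)t$. For small $\delta$, the increment of $h_0$ over each interval $I_j=[t_*+(j-1)\delta,t_*+j\delta]$, $1\le j\le2k$, lies in $(0,2\eta\delta)$. We define successively
$$h_i=h_{i-1}+(2\eta/\beta)(Y_{f_i}-Y_{f_0}),\qquad i=1,\dots,k.$$
By (A2), we can take each $f_i$ so close to $f_0$ that the finitely many strict inequalities obtained earlier persist.

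At step $i$, the function $h_{i-1}(t)-2\eta t$ belongs to $\mathcal K$, because $B+\eta-2i\eta>0$. Its increment over $I_{2i}$ is negative, so it is nonincreasing on an open interval $J\subset I_{2i}$. Pick $t_J\in J$, and obtain $f_i\in\mathcal W_3$ by inserting into $f_0$ one small descending lap near the level $\alpha+\beta t_J$. Then $Y_{f_i}$ has a descending lap through the same values. Since $Y_{f_i}$ is uniformly close to $\alpha+\beta t$, this lap lies in $J$, and $h_i$ falls strictly on it.

Thus $h_k$ rises across each $I_{2i-1}$ and falls somewhere within each $I_{2i}$. It has at least $k$ peaks. ∎

For nonconstant $f$ and $0<r<p_1(f)$, call a shape $g$ with reduced word $v_0,\dots,v_K$, $K\ge1$, an *$r$-skeleton* of $f$ if two conditions hold. First, $d(f,g)\le r/2$. Second, $f$ takes the values $v_i\pm r/2$ in order, with the plus sign at high vertices and the minus sign at low ones.

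**Lemma A.1** *The $r$-skeleton $f^{[r]}$ exists, is unique, and is continuous in $f$. It satisfies $p_k(f^{[r]})=(p_k(f)-r)_+$ and $m(f^{[r]})=m(f)$. For $r+s<p_1(f)$, eroding $f^{[r]}$ for time $s$ gives $f^{[r+s]}$. If $\eta_k\to0$ and $B<\infty$, the set $\{f:|m(f)|\le B,\ p_k(f)\le\eta_k\text{ for all }k\}$ is compact in $\mathcal Q$.*

*Proof.* Let $g$ be a skeleton. By (2), $p_k(g)\ge p_k(f)-r$. If $p_k(g)>0$, take optimal points in (1), and move the upper ones to the high ends of their laps and the lower ones to the low ends. This preserves their order and does not reduce any move. The second condition then gives $p_k(f)\ge p_k(g)+r$, which proves the formula for the swings.

Any $g'$ with $d(f,g')\le r/2$ takes, in order, values at least as large as the high vertices of $g$ and at least as small as the low ones. Its total variation is therefore at least that of $g$, with equality only if $g'=g$ as shapes. Hence skeletons are unique.

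If $f$ has finitely many laps, erosion produces a skeleton: the shape moves at speed at most $1/2$, and each surviving vertex has moved by $r/2$.

Now let $f_n\to f$, and let $g_n$ be an $r$-skeleton of $f_n$. The lap numbers $\#\{k:p_k(f_n)>r\}$ are bounded by (2). Along a subsequence, the words of $g_n$ therefore have the same labels and converge entrywise. The limit has range $p_1(f)-r>0$, and its reduced word is a sublist with the same labels. Both conditions pass to the limit, so it is a skeleton of $f$. Since shapes with finitely many laps are dense, this proves existence, and uniqueness then gives continuity. The statements on the midrange and on further erosion extend from the dense set by continuity.

The last set in the lemma is closed. For every $r>0$, each of its members lies within $r/2$ of a bounded constant or of a word with boundedly many, bounded entries. So the set is totally bounded, and therefore compact. ∎

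**Lemma A.2** (a) *A nonconstant shape is determined by its midrange, its swings, the multisets $\{\omega_k:p_k=\rho\}$ and the directions $\sigma(r)$.*

(b) *Let $f_n\to f$ with $f$ nonconstant. If $r\in(0,p_1(f))$ is not a swing of $f$, the words of $f_n^{[r]}$ converge to that of $f^{[r]}$ and eventually have its direction. If $\rho\in(0,p_1(f))$ is a swing and $I=\{k:p_k(f)=\rho\}$, the multiset $\{\omega_k(f_n):k\in I\}$ converges to $\{\omega_k(f):k\in I\}$.*

*Proof.* (a) Just before time $p_1$, the word has $\#\{k:p_k=p_1\}$ equal laps. Run the erosion backward, letting all laps grow at unit speed and reinserting turning points at their recorded times and positions. This gives the lap sizes of every $f^{[r]}$. Direction and midrange then give $f^{[r]}$ itself, and $f^{[r]}\to f$ as $r\to0$.

(b) For large $n$, $f_n^{[r]}$ and $f^{[r]}$ have equally many laps. Every subsequential limit of the words represents $f^{[r]}$ with that number of laps, so it is the reduced word. This proves the first claim.

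For the second, choose $\delta$ so that $[\rho-\delta,\rho+\delta]\subset(0,p_1(f))$ contains no other swing of $f$, and let $K=\max I$. For $f$, and for $f_n$ with $n$ large, the turning points removed in this time window are those indexed by $I$. There are at most $K$ laps, so no position changes by more than $2K\delta$ in the window.

Let $\phi$ be 1-Lipschitz. The sum of $\phi$ over the removal positions is then within $2K^2\delta$ of its sum over the turning points at time $\rho-\delta$ minus its sum over those at time $\rho+\delta$. These two sums converge by the first claim. Letting $n\to\infty$ and then $\delta\to0$ shows that the removal positions converge as a multiset. The length at time $r$ is $\sum_j(p_j-r)_+$, so the lengths at removal converge to a positive limit. The claim follows because, in terms of point masses,
$$\sum_{k\in I}\delta_{\omega_k}=\frac12\sum_{k\in I}(\delta_{e^{i\pi u_k}}+\delta_{e^{-i\pi u_k}}).\qquad∎$$

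We need three facts about (5). First, $l^{-1/2}\nu_l$ decreases in $l$ and $l\nu_l$ increases, so
$$\nu_{l'}\le\max(l/l',l'/l)\,\nu_l.\tag{12}$$
Second, by direct integration,
$$\nu_l(x,\infty)\ge\tfrac12\{l/(l+x_+)\}^{1/2}.\tag{13}$$
Third, let $G\ge1$ be integrable for one $\nu_l$, and hence for all. Then $H_G(l)=Ml^{-1/2}\int G\,d\nu_l$ is positive, continuous and nonincreasing. The equation $M\int G\,d\nu_l=l$ reads $H_G(l)=l^{1/2}$ and so has exactly one solution.

**Lemma A.3** *Formula (7) defines a real entire function, independent of $r$. It depends continuously on the nonconstant shape $f$, uniformly on compact sets. The shape is determined by $m(f)$, $p_1(f)$ and any positive multiple of $F$.*

*Proof.* Let $N(x)=\#\{k:x_k\le x\}$. Then $\int N\,d\nu_\lambda=\sum_k\bar P_k=\lambda/M$. Since $N$ is nondecreasing, $N(x)\nu_\lambda(x,\infty)\le\lambda/M$, and (13) gives
$$N(x)\le2(\lambda+x_+)/M,\qquad (x_k)_+\ge Mk/2-\lambda.\tag{14}$$
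Hence the product converges locally uniformly, and its zeros are the $z_k$. It is real by conjugation invariance.

A factor of the first kind in (7) is $-\omega_k$ times the corresponding factor of the second kind. The product of the $-\omega_k$ over one removal time is $(-1)^j$, where $j$ counts the turning points removed at position $0$. The direction changes by the same factor. Thus $F$ does not depend on $r$.

Let $f_n\to f$. Since $\kappa=p_1^2-\sum_{k\ge2}p_k^2/\{k(k-1)\}$, (2) shows that $\kappa$, $\lambda$ and each $\bar P_k$ converge. So each $x_k$ converges in $[-\infty,\infty]$. Take an $r$ that is not a swing of $f$, and let $K=\#\{k:p_k(f)>r\}$. By Lemma A.2(b), the sign and the first product in (7) converge; for indices with $p_k(f)=p_1(f)$, the zeros tend to $0$ whatever their arguments. By (14) and dominated convergence,
$$\sum_{k>K}e^{-x_k(f_n)}\to\sum_{k>K}e^{-x_k(f)},$$
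and the limit tends to zero with $r$. For small $r$ and large $n$, the second products are therefore uniformly close to one on any given compact set. This proves continuity.

Finally, the zeros of $F$ give $N$, and $\lambda$ is the unique solution of $H_N(l)=l^{1/2}$. From this we recover the $P_k$, then $\kappa=Mp_1^2/\lambda$, and then $p_k^2=\kappa\sum_{j\ge k}jP_j$. The arguments of the zeros give the multisets of $\omega_k$, and (7) gives $\sigma(r)$. Lemma A.2(a) completes the proof. ∎

The next estimate is the central one. Its constant depends neither on $k$ nor on the curve.

**Lemma A.4** *For all nonconstant $f$ and all $k$,*
$$\Big|\int\sum_{j\ge k}w_j\,d\nu_\lambda-\bar P_k\Big|\le5M^{-1/2}\bar P_k.$$

*Proof.* If $x_k=-\infty$, then $F$ vanishes to order at least $k$ at zero, and both terms equal one. If $x_k=\infty$, then $F$ has degree less than $k$, and both terms vanish. So let $x_k$ be finite.

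Let $J(x)$ be the average of $\log|F|$ over the circle $|z|=e^x$, and let $S(x)=\frac12\log\sum_jb_j^2e^{2jx}$. Jensen's formula gives $J(x')-J(x)=\int_x^{x'}N$. By Parseval's identity and concavity of the logarithm, $J(x)\le S(x)\le\log\max_{|z|=e^x}|F(z)|$.

On the circle, the maximum of $\log|z-z_j|$ exceeds its average by $\log(1+e^{-|x-x_j|})$. Therefore, by (14),
$$0\le S(x)-J(x)\le\sum_je^{-|x-x_j|}\le\int_0^\infty N(x+y)e^{-y}dy\le\frac{4(\lambda+|x|)}M.$$

Put $D=\lambda+|x_k|$ and $\eta=4D/M$. We have $N\le k-1$ to the left of $x_k$ and $N\ge k$ to its right. Hence, for $y>0$,
$$\sum_{j\ge k}w_j(x_k-y)\le e^{-2ky+2S(x_k)-2J(x_k-y)}\le e^{2\eta-2y},$$
$$\sum_{j<k}w_j(x_k+y)\le e^{2(k-1)y+2S(x_k)-2J(x_k+y)}\le e^{2\eta-2y}.$$
Since $\bar P_k=\nu_\lambda(x_k,\infty)$, the quantity to be bounded is at most $\int\min(1,e^{2\eta-2|x-x_k|})\,\nu_\lambda(dx)$.

Let $h=DM^{-1/2}$, so that $2\eta\le h\le D/2$. On the set $|x-x_k|\le h$ we have $\lambda+|x|\ge D/2$, so this set has measure at most $\sqrt2\,M^{-1/2}(\lambda/D)^{1/2}$. Elsewhere the integrand is at most
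$$e^{-h}\le M^{1/2}/D\le M^{-1/2}(\lambda/D)^{1/2},$$
because $M\le\lambda\le D$. By (13), $(\lambda/D)^{1/2}\le2\bar P_k$. The result follows from $2(1+\sqrt2)<5$. ∎

**Proof of Theorem 3.1.** *Parts (b) and (c).* Summing Lemma A.4 over $k$ shows that $N^*$ is integrable and that $H_{N^*}(\lambda)/\lambda^{1/2}\in[c^{-1},c]$. Thus $\lambda^*$ is well defined, and monotonicity of $H_{N^*}$ gives $\lambda^*/\lambda\in[c^{-2},c^2]$. By (12) and Lemma A.4, every tail of $(P_k^*)$ is within a factor $c^3$ of the corresponding tail of $(P_k)$. The same then holds for the tails weighted by $j$, because
$$\sum_{j\ge k}jP_j=k\bar P_k+\sum_{j>k}\bar P_j.\tag{15}$$
Now $p_k^2=\kappa\sum_{j\ge k}jP_j$, $\tau_k^2=\kappa^*\sum_{j\ge k}jP_j^*$ and $\kappa^*/\kappa=\lambda/\lambda^*$. So $\tau_k^2$ is within a factor $c^5$ of $p_k^2$, which proves (c).

Also $\|\Theta\|^2=\kappa^*\lambda^*/M=p_1^2$. Adding a constant to $f$ or multiplying it by a positive number leaves $F$ unchanged, while replacing $f$ by $-f$ replaces $F$ by $-F$. This proves (b).

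*Continuity.* At constants, continuity follows from (b). Let $f_n\to f$ with $f$ nonconstant. By Lemma A.3 and Parseval's identity, each $w_j(x)$ converges, and hence so does each $\int w_j\,d\nu_l$. For fixed $l$, Lemma A.4, (12) and (15) bound $\sum_{j\ge k}j\int w_j\,d\nu_l$, computed for $f_n$, by a constant times $p_k(f_n)^2$. This tends to zero as $k\to\infty$, uniformly in $n$. Thus $H_{N^*}$ converges pointwise, and $\lambda^*$ converges by monotonicity. By (12), each $P_k^*$ converges. So does each $\theta_k$, since $P_k^*=0$ exactly when $b_k=0$. The norms converge by (b), which gives convergence in $\ell^2$.

*Injectivity.* A nonzero value of $\Theta$ determines $p_1$, $\kappa^*=\sum\theta_k^2/k$, $\lambda^*$, the $P_k^*$ and the signs of the $b_k$. Suppose two shapes share this value and have coefficients $b_k,b_k'$ and weights $w_k,w_k'$. On the common support,
$$\log\{w_k(x)/w_k'(x)\}=\alpha_k-\beta(x),\qquad\alpha_k=2\log|b_k/b_k'|,$$
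for some function $\beta$. The two systems of weights have the same sums over $k$ and the same $\nu_{\lambda^*}$-integrals. Therefore
$$\int\sum_k\{\arctan\alpha_k-\arctan\beta(x)\}\{w_k(x)-w_k'(x)\}\,\nu_{\lambda^*}(dx)=0.$$
Each term is nonnegative and vanishes only where $\alpha_k=\beta(x)$. Hence all $\alpha_k$ are equal, and the two entire functions are positive multiples of each other. By Lemma A.3, $\Phi=(m,\Theta)$ is injective.

*Completion of part (a).* Tail norms tend to zero uniformly on compact subsets of $\ell^2$. By (c) and Lemma A.1, preimages of compact sets under $\Phi$ are therefore compact. So $\Phi$ is a homeomorphism onto a closed subset of $\mathbb R\times\ell^2$.

Consider the open half-space
$$B_K=\{(m,\theta):\theta_K>0,\ \theta_j=0\text{ for }j>K\}$$
of $\mathbb R^{K+1}$. By (c) and the sign of the leading coefficient of $F$, its preimage consists of the shapes with exactly $K$ laps that begin by rising. Their words form an open subset of $\mathbb R^{K+1}$. By invariance of domain, a continuous injection from such a set into $\mathbb R^{K+1}$ has an open image. Thus $\Phi(\mathcal Q)\cap B_K$ is nonempty, open and closed in $B_K$, and so equals $B_K$. By (b), $\Phi(\mathcal Q)$ contains every $(m,\theta)$ with $\theta$ finitely supported. Being closed, it is the whole space.

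*Part (d).* By (4), $\theta_k\ne0$ whenever $p_k>(1+\varepsilon)^2p_{k+1}$. By Lemma A.1, this inequality persists along the continuous path $f^{[r]}$, $0\le r\le p_{k+1}(f)$, where $f^{[0]}=f$. So $\theta_k$ keeps its sign along the path. The last shape has exactly $k$ laps, and there this sign is the initial direction. That shape lies within $p_{k+1}(f)/2$ of $f$. It therefore makes $k$ alternating moves of size at least $p_k(f)-p_{k+1}(f)>0$, beginning with the sign $\sigma_k(f)$. Hence its initial direction is $\sigma_k(f)$. ∎

**Proof of Proposition 3.1.** Each $V_n(f;t)$ is continuous and nondecreasing in $t$, and is $2n$-Lipschitz in $f$. For nonconstant $f$, $\varphi_f$ is therefore a continuous nondecreasing surjection of $[0,1]$ that depends continuously on $f$. It is constant on every interval on which $f$ is constant.

Conversely, let $f$ have range $\delta>0$ on $[t,t']$. Then $V_{n+2}(f;t')\ge V_n(f;t)+\delta$. If $\varphi_f(t)=\varphi_f(t')$, all $V_n$ agree at $t$ and $t'$, so $V_n(f;t)$ grows at least linearly in $n$. But for every $\eta>0$ there is a $C_\eta$ with $|f(s)-f(s')|\le\eta+C_\eta|s-s'|$, whence $V_n\le n\eta+C_\eta$. This is a contradiction.

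Consequently $f=Y_f\circ\varphi_f$ for a unique $Y_f\in\mathcal W$, and $\varphi_f\in\Gamma$ when $f\in\mathcal W$. Since $\varphi_f$ is a uniform limit of warps, $Y_f$ has the shape of $f$. Definition (10) gives $\varphi_{a+Af\circ\gamma}=\varphi_f\circ\gamma$ for $A\ne0$ and every continuous nondecreasing surjection $\gamma$. This proves the last assertion of the proposition. It also shows that $\varphi_{Y_f}$ is the identity and that $Y_f$ is unchanged by warping $f$. If $f_n\to f$ uniformly, then
$$\|Y_{f_n}-Y_f\|_\infty\le\|f_n-f\|_\infty+\|Y_f\circ\varphi_f-Y_f\circ\varphi_{f_n}\|_\infty\to0.$$
So $Y_f$ is a continuous function of the nonconstant shape of $f$.

The map sending $f\in\mathcal W$ to $X_f$ and its shape $q$ thus has the inverse $(X,q)\mapsto Y_q\circ X^{-1}$. Both maps are continuous, because inversion is continuous on $\Gamma$ and the $L^2$ and uniform topologies agree there. Now apply Theorem 3.1(a). Continuity of $\psi$ at $\theta=0$ follows from $\|\psi(X,m,\theta)-m\|_\infty=\|\theta\|/2$. ∎

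**Proof of Theorem 4.1.** We have $\Theta(E_\oplus\tilde Y)=E\Theta(\tilde Y)$. Part (a) follows from (4) and convexity of $\tau_k$.

In (b), $\theta_k(\tilde Y)$ has a fixed sign by Theorem 3.1(d), and (4) gives
$$\theta_k^2\ge(1+\varepsilon)^{-2}p_k^2-(1+\varepsilon)^2p_{k+1}^2.$$
The bound follows from $p_k(E_\oplus\tilde Y)\ge(1+\varepsilon)^{-1}E|\theta_k(\tilde Y)|$. If there are exactly $k$ laps, the last nonzero coordinate of the mean is the $k$th and has the common sign.

In (c), take expectations in $\Psi(\tilde Y)=(X\circ X_g,\ a+Am(g),\ A\Theta(g))$. ∎

**Proof of Theorem 4.2 and Corollary 4.1.** Parts (a) and (c) follow from the strong law and the central limit theorem in the separable Hilbert space $\mathbb H$, together with continuity of $\psi$.

For (b), $\Psi(\hat Y_{n1})\to\Psi(\tilde Y_1)$ in probability by continuity. The bound $\|\Psi(f)\|\le1+3\|f\|_\infty$ gives uniform integrability, so the convergence holds in mean. The two coordinate averages therefore differ by $o_p(1)$.

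For the corollary, $E\|\bar\Theta_n-E\Theta(\tilde Y)\|^2\le R^2/n$ by Theorem 3.1(b). Apply Markov's inequality, the fact that each $\tau_k$ is 1-Lipschitz, and (4). ∎

**Proof of Theorem 4.3.** All coordinates beyond the $K$th vanish. By the multivariate central limit theorem and the delta method, it suffices to show that the map from lap sizes to $(\theta_1,\dots,\theta_K)$ is a local $C^1$ diffeomorphism at a generic word.

Near such a word, the laps vanish in a fixed order. The map from lap sizes to $p_1$, the distinct removal times and the relative positions of the interior removals is smooth. The backward construction in Lemma A.2(a) is a smooth inverse. Passing from the removal times to the distinct finite $x_k$, with $p_1$ retained, is $C^1$. So is the inverse, by the implicit function theorem applied to $H_N(l)=l^{1/2}$. Genericity makes the zeros of $F$ simple, so they are local coordinates for its coefficients, normalized by $|b_K|=1$.

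It remains to treat the map $(p_1,b)\mapsto\theta$. Since $b_1b_K\ne0$, the functions $e^{2kx}/\sum_jb_j^2e^{2jx}$, $1\le k\le K$, and their derivatives in $b$ are locally bounded, uniformly in $x$. Thus $\lambda^*$ is smooth, and $\theta_k$ is $b_k$ times a positive smooth function.

Suppose a tangent vector has $\dot\theta=0$. Then $\dot p_1=\dot\lambda^*=0$ and $\dot P_k^*=0$ for all $k$. Also, $\dot b_k=0$ wherever $b_k=0$. For the other indices put $\alpha_k=\dot b_k/b_k$. Differentiating (8) and (9) gives
$$0=\sum_k\alpha_k\dot P_k^*=2\int\Big\{\sum_k\alpha_k^2w_k-\Big(\sum_k\alpha_kw_k\Big)^2\Big\}\,d\nu_{\lambda^*}.$$
The integrand is a variance, so all $\alpha_k$ are equal. The normalization forces $\alpha_K=0$, and hence $\dot b=0$. The differential is nonsingular. ∎

## REFERENCES

Armendáriz, I., Blanc, P., Ferrari, P.A. and Gabrielli, D. (2026), "Slot decomposition of continuous box-ball systems," arXiv:2606.20948.

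Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017), "Persistence barcodes versus Kolmogorov signatures: Detecting modes of one-dimensional signals," *Foundations of Computational Mathematics*, 17, 1–33.

Bessaga, C. and Pełczyński, A. (1975), *Selected Topics in Infinite-Dimensional Topology*, Warsaw: PWN.

Chabassier, A., Olivier, J., Josse, J. and Scornet, E. (2026), "Shape-preserving treatment effects for functional outcomes," arXiv:2610.35180.

Chakraborty, A. and Panaretos, V.M. (2021), "Functional registration and local variations: Identifiability, rank, and tuning," *Bernoulli*, 27, 1103–1130.

Fréchet, M. (1962), "L'espace des courbes n'est qu'un semi-espace de Banach," in *General Topology and its Relations to Modern Analysis and Algebra*, Prague: Academia, 155–156.

Frosini, P. and Landi, C. (2009), "Reparametrization invariant norms," *Transactions of the American Mathematical Society*, 361, 407–452.

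Kim, W.M., Dasgupta, S. and Srivastava, A. (2023), "Peak-persistence diagrams for estimating shapes and functions from noisy data," arXiv:2305.04826.

Kirillov, A.N. and Sakamoto, R. (2009), "Relationships between two approaches: Rigged configurations and 10-eliminations," arXiv:0902.2286.

Kneip, A. and Gasser, T. (1992), "Statistical tools to analyze data representing a sample of curves," *The Annals of Statistics*, 20, 1266–1305.

Liu, X. and Müller, H.G. (2004), "Functional convex averaging and synchronization for time-warped random curves," *Journal of the American Statistical Association*, 99, 687–699.

Łochowski, R.M. (2011), "On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation," arXiv:1106.3199.

Morse, M. (1936), "A special parameterization of curves," *Bulletin of the American Mathematical Society*, 42, 915–922.

Ostrowski, A. (1940), "Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent," *Acta Mathematica*, 72, 99–257.

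Petersen, A. and Müller, H.G. (2016), "Functional data analysis for density functions by transformation to a Hilbert space," *The Annals of Statistics*, 44, 183–218.

Sinkhorn, R. (1967), "Diagonal equivalence to matrices with prescribed row and column sums," *American Mathematical Monthly*, 74, 402–405.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J.S. (2011), "Registration of functional data using Fisher-Rao metric," arXiv:1103.3817.
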